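# The Price of Lipschitz Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

L2 self-attention is Lipschitz when its query and key weights are tied, and experiments suggest that tying reduces expressiveness. We prove that the loss is polynomial in the sequence length $N$, and that neither depth nor width removes it. One untied head solves a noisy associative recall task with a polylogarithmic Lipschitz bound. Every L2 Transformer that solves the same task has a layerwise Lipschitz bound of at least $\sqrt N/\mathrm{polylog}\,N$, and this is tight up to logarithmic factors. A polynomial lower bound persists for every fixed positive amount of noise. The results are unconditional, and allow any number of layers and heads, exact arithmetic and arbitrary Lipschitz token-wise maps. The method also shows that networks of dot-product heads with bounded logits pay the same price to imitate one head with polynomially larger logits. As an application, we obtain a logarithmic depth lower bound for invertible Transformers.

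## 1. Introduction

The Lipschitz constant of a function limits how far its output can move when its input moves. For a deep network, it is usually controlled by bounding each layer and multiplying the bounds. We call this product the *certificate* of the network. Certificates underlie provable robustness (Anil et al., 2019) and invertible residual networks (Behrmann et al., 2019). An architecture suits these applications only if it can do its job with a small certificate.

Kim et al. (2021) showed that dot-product self-attention is not Lipschitz, whereas attention based on Euclidean distance is, provided that queries and keys share their weights. They then asked how much expressiveness this costs. In their experiments, tying hurt performance even at equal parameter count, which they read as evidence of an inherent limitation. Making the layer contractive hurt further, but extra depth compensated.

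Later work has sharpened Lipschitz estimates (Castin et al., 2024) and proposed other Lipschitz attention layers (Dasoulas et al., 2021; Qi et al., 2023). Furuya et al. (2026) proved universal approximation for a class of Lipschitz Transformers, without bounding the certificate needed.

Existing lower bounds do not settle the question either. Alman and Yu (2025) separate attention from subquadratic alternatives under the Strong Exponential Time Hypothesis. Liu et al. (2025) obtain conditional depth bounds for hashing-based attention. Unconditional separations typically concern a single layer (Sanford et al., 2023; Amsel et al., 2025), or restrict depth, width and precision (Chen et al., 2024).

Our contributions are as follows:

- We prove that L2 Transformers of any size need a polynomial certificate for noisy recall, a task that one untied head solves with a polylogarithmic certificate.
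- For weakly correlated queries, we determine the optimal certificate: it is $\sqrt N$ up to logarithmic factors.
- We extend the $\sqrt N$ lower bound to dot-product attention with bounded logits.
- We deduce that invertible L2 Transformers need logarithmic depth to replace one untied head.

## 2. Lipschitz Certificates of Transformers

Throughout, $N=2n$ exceeds an absolute constant, $\ell=\log N$, and $C$ denotes absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $a\wedge b=\min(a,b)$. Sequences carry the norm $\|Y\|=\max_k\|y_k\|$. For a continuously differentiable map $G$ between sequences, let

$$\sigma(G)=\sup_X\max_k\sum_j\Big\|\frac{\partial G_k}{\partial x_j}(X)\Big\|.$$

This bounds the Lipschitz constant of $G$. It is subadditive, and submultiplicative under composition.

A *head* acts on a sequence of Euclidean vectors by

$$A_k(Y)=\frac1{Z_k}\sum_{l\in V_k}K(y_k,y_l)f_V(y_l),\qquad Z_k=\sum_{l\in V_k}K(y_k,y_l).$$

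Here $V_k=\{1,\dots,N\}$, or $V_k=\{1,\dots,k\}$ for a causally masked head. We consider two kinds.

- An **L2 head** has $K(y,y')=e^{-|y-y'|^2}$ and $f_V(y)=y$. Its queries and keys are tied. We set $\kappa=4\ell+1$.
- A **$\beta$-bounded head** has $K(y,y')=\exp(\beta+\beta\langle f_Q(y),f_K(y')\rangle)$, where $f_Q,f_K,f_V$ are 1-Lipschitz maps into Euclidean unit balls. We set $\kappa=4\beta+1$.

**Lemma 2.1** (Kim et al., 2021, for L2 heads). *A continuously differentiable head satisfies $\sigma(A)\le\kappa$. An L2 head also satisfies $|A_k(Y)-y_k|\le\sqrt\ell$.*

*Proof.* Let $P_{kl}=K(y_k,y_l)/Z_k$. For an L2 head $Z_k\ge1$, so

$$\sum_lP_{kl}|y_l-y_k|^2=-\sum_lP_{kl}\log P_{kl}-\log Z_k\le\ell.$$

This gives the second claim. The diagonal Jacobian block is $P_{kk}\mathrm{Id}$ plus twice the covariance of the $y_l$ under $P_{k\cdot}$. The other blocks are $P_{kl}\mathrm{Id}+2P_{kl}(y_l-A_k)(y_k-y_l)^\top$. By Cauchy–Schwarz, the norms of the blocks sum to at most $1+4\ell$.

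For a bounded head, each logit is $\beta$-Lipschitz in each of its two arguments, and $|f_V(y_l)-A_k|\le2$. Differentiating the softmax gives $1+4\beta$. ∎

**Definition 2.1.** A *Transformer* $T$ consists of an embedding $x_k\mapsto W_{\rm in}x_k+c_k$ into a finite-dimensional normed space, finitely many residual blocks, and a scalar read-out $y_k\mapsto W_{\rm out}y_k$. Each block has one of two forms:

$$y_k\mapsto y_k+\sum_hU_hA^h_k(W_hy_1,\dots,W_hy_N),\qquad\text{with gain }\lambda=\sum_h\kappa_h\|U_h\|\|W_h\|,$$

$$y_k\mapsto y_k+f_k(y_k),\qquad\text{with gain }\lambda=\max_k\operatorname{Lip}(f_k).$$

Matrix norms are induced operator norms. The *certificate* of $T$ is

$$\Lambda=\max\{1,\|W_{\rm in}\|\|W_{\rm out}\|\}\prod_{\text{blocks}}(1+\lambda).$$

We call $T$ an *L2 Transformer* if all its heads are L2 heads.

The maps $f_k$ are arbitrary Lipschitz functions and may depend on position. They cover fully-connected layers of any size, as well as LayerNorm. Section 4 compares $\Lambda$ with the bound of Kim et al.

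## 3. Expressiveness of Lipschitz Self-Attention

### 3.1 Noisy recall is cheap for one untied head

Our task combines associative recall (Arora et al., 2024) with the light bulb problem (L. Valiant, 1988).

**Definition 3.1** (Noisy recall). Fix $0<\rho<1$. Each token $x_k=(u_k,v_k)\in\mathbb R^d\times\mathbb R$ holds an address and a value. The first $n$ tokens are *keys* and the last $n$ are *queries*. Draw all tokens as independent standard Gaussians. Choose a query $I$ and a key $J$ uniformly and independently, and replace $u_I$ by $\rho u_J+\sqrt{1-\rho^2}\,u_I$. The *risk* of $T$ is

$$\mathcal R(T)=\mathbb E\,|T_I(X)-v_J|.$$

The network is told neither $I$ nor $J$. Always answering zero has risk $\sqrt{2/\pi}\approx0.80$. We say that $T$ *solves* the task if $\mathcal R(T)\le1/2$.

When $d\ge\ell^4/\rho^2$, Bernstein's inequality and a union bound give an event $\mathcal G$ of probability at least $1-1/N$ on which, for all $k,l$,

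$$|v_k|\le\ell,\qquad|\langle u_k,u_l\rangle/d-c_{kl}|\le C\rho\ell^{-3/2}.\tag{1}$$

Here $c_{kk}=1$, $c_{IJ}=c_{JI}=\rho$, and all other $c_{kl}$ vanish. If the output is bounded by $\ell$, the complement of $\mathcal G$ contributes $o(1)$ to the risk.

**Proposition 3.1.** *If $d\ge\ell^4/\rho^2$, a Transformer with a single $(32\ell/\rho)$-bounded head has risk $o(1)$ and certificate at most $C\ell^2/\rho$.*

*Proof.* Embed token $k$ as $(u_k,v_k,\chi_k)$, where $\chi_k$ is $1$ for queries and $0$ for keys. With $\Pi$ denoting projection onto the unit ball, take

$$f_Q=\tfrac1{\sqrt2}\big(\Pi(\tfrac u{2\sqrt d}),1\big),\qquad f_K=\tfrac1{\sqrt2}\big(\Pi(\tfrac u{2\sqrt d}),-\Pi(\chi)\big),\qquad f_V=\Pi(v/\ell).$$

On $\mathcal G$, the logits of token $I$ are $(4\ell/\rho)(\langle u_I,u_l\rangle/d-4\chi_l)$ up to a common shift. This equals $4\ell+o(1)$ at $l=J$ and is at most $o(1)$ elsewhere. Write $\ell$ times the head's output to a fresh coordinate and read it out. ∎

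Distance-based attention with *untied* weights produces the same logits on $\mathcal G$, up to a common shift and $o(1)$. It suffices to use queries $(cu_k,0)$ and keys $(cu_l,4\sqrt{\ell/\rho}\,\chi_l)$, with $c^2=2\ell/(\rho d)$.

### 3.2 Noisy recall is *not* cheap for L2 Transformers

Our main result is the following.

**Theorem 3.1.** *For all $d\ge1$ and $0<\rho<1$, every L2 Transformer with certificate $\Lambda$ satisfies*

$$\mathcal R(T)\ge\sqrt{2/\pi}-C\sqrt d\,\ell^7\,\frac{\Lambda\log(e\Lambda)}{N^\gamma},\qquad\gamma=\max\Big\{\frac{1-\rho}4,\ \frac12-C\rho^{1/3}\Big\}.$$

*In particular, solving noisy recall requires $\Lambda\ge N^\gamma/(C\sqrt d\,\ell^8)$.*

*Summary of Proof.* Start from independent tokens and insert the query, its key, both, or neither. We show that the two insertions act almost additively on every hidden state. A layer can break additivity only if some token is affected by both. The certificate limits how many tokens each insertion affects, so this is rare when the insertions are independent. Hypercontractivity and the structure of the L2 kernel show that it remains rare when they are correlated.

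*Proof.* See Appendix C, which uses the tools of Appendices A and B. ∎

*High-level intuition for proof.* With tied weights, a token gives itself the largest possible kernel value, namely $1$. Tokens much farther away than $\sqrt{\log N}$ are therefore almost invisible, however the weights are scaled. The head behaves like a hash table, in which two tokens communicate by moving to nearly the same place. A query and a key that agree only approximately seldom choose the same place.

With certificate $\Lambda$, a token can depend appreciably on about $\Lambda$ inputs. The network thus compares about $N\Lambda^2$ of the $n^2$ candidate pairs. When $\rho$ is small, it can hardly favour the correct pair, so it needs $\Lambda\approx\sqrt N$.

For example, take $\rho=\ell^{-3}$ and $d=\lceil\ell^{10}\rceil$. One untied head solves the task with certificate $C\ell^5$, while every L2 Transformer needs $\sqrt N/(C\ell^{13})$. Even for $\rho=0.99$ and polylogarithmic $d$, a certificate of size $N^{o(1)}$ gives vanishing advantage over answering zero.

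The bound does not depend on having only one matched query. Appendix C.3 shows that it also holds when up to half of the queries have a matching key.

### 3.3 Depth does *not* cheaply replace large logits

Kim et al. suggest bounding the inputs of dot-product attention as another route to Lipschitz continuity. By Proposition 3.1, this route solves noisy recall if the logit bound is large enough. If the bound is too small, the obstruction returns.

**Theorem 3.2.** *Let $\beta\ge\ell$. If every head of $T$ is an L2 head or is $\beta'$-bounded for some $\beta'\le\beta$, then*

$$\mathcal R(T)\ge\sqrt{2/\pi}-C\sqrt d\,\beta^7\,\frac{\Lambda\log(e\Lambda)}{N^\gamma},\qquad\gamma=\frac12-C\Big(\frac{\rho\beta^2}{\ell^2}\Big)^{1/3}.$$

*Proof.* See Appendix C. ∎

Let $\beta$ be polylogarithmic, and choose $\rho=1/(\beta^2\ell)$ and $d=\lceil\ell^4/\rho^2\rceil$. One head with logit bound $32\beta^2\ell^2$ then solves the task with a polylogarithmic certificate. Any network of $\beta$-bounded heads needs certificate $\sqrt N/\mathrm{polylog}\,N$.

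## 4. Application: The Depth of Invertible Transformers

Consider the multihead layer of Kim et al., with $H$ heads of dimension $m$. Their Theorem 3.2 bounds its Lipschitz constant in the $\infty$-norm by

$$\big(4\phi^{-1}(N-1)+m^{-1/2}\big)\|W^{O\top}\|_\infty\max_h\big(\|W^{Q,h}\|_\infty\|W^{Q,h\top}\|_\infty\big)\max_h\|W^{V,h\top}\|_\infty,\tag{2}$$

where $\phi(x)=xe^{x+1}$. Dividing the layer by (2) gives their *Contractive-L2-MHA*.

This layer fits Definition 2.1 with $W_h=m^{-1/4}W^{Q,h\top}$ and $U_h=W^{O,h\top}W^{V,h\top}W_h^\top$, where $W^{O,h}$ is the $h$th block of rows of $W^O$. Give the hidden states the $\infty$-norm. Then

$$\|W_h\|\le m^{1/4}\|W^{Q,h\top}\|_\infty,\qquad\|U_h\|\le m^{-1/4}\|W^{O\top}\|_\infty\|W^{V,h\top}\|_\infty\|W^{Q,h}\|_\infty.$$

Since $\phi^{-1}(N-1)\sim\ell$, the gain is at most $2H$ times (2).

**Corollary 4.1.** *Suppose that each of $L$ layers consists of a residual Contractive-L2-MHA block and a residual token-wise block with a contractive branch. Suppose also that $d$ and $\|W_{\rm in}\|\|W_{\rm out}\|$ are at most $N^{o(1)}$. If the network solves noisy recall, then, with $\gamma$ as in Theorem 3.1,*

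$$L\ge(\gamma-o(1))\frac{\log N}{\log(4H+2)}.$$

*Proof.* Each layer multiplies the certificate by at most $2(1+2H)$. Apply Theorem 3.1. ∎

Likewise, for fixed $\rho$, any L2 Transformer with polylogarithmic gains needs depth $\Omega(\log N/\log\log N)$ under the same assumptions on $d$, $W_{\rm in}$ and $W_{\rm out}$.

## 5. Asymptotic Tightness of the Lower Bound

**Theorem 5.1.** *Let $d\ge\ell^4/\rho^2$. Unmasked L2 Transformers attain risk $o(1)$:*

1. *with two attention blocks and $\Lambda\le C\ell^5\sqrt N$, if $n$ is a perfect square;*
2. *with one head and $\Lambda\le C\ell^3N^{1-\rho}$, if $\rho\ge2/3$.*

*Proof.* See Appendix D. ∎

For $\rho=\ell^{-3}$ and $d=\lceil\ell^{10}\rceil$, the optimal certificate is therefore $\sqrt N$ up to logarithmic factors.

The two theorems also locate the noise level at which tying becomes costly. For $\rho\ge2/3$ and polylogarithmic $d\ge\ell^4/\rho^2$, a polylogarithmic certificate is attainable if and only if $1-\rho=O(\log\log N/\log N)$.

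## 6. Conclusion and Discussion

Tying queries to keys gives one attention layer a Lipschitz bound of order $\log N$. We have shown that it can force the bound for the whole network up to order $\sqrt N$, on a task for which one untied head suffices. This proves a form of the inherent limitation suggested by Kim et al. Added depth can spread the required certificate across layers, but cannot make it small.

The lower bounds concern the layerwise certificate, which may greatly exceed the true Lipschitz constant of the network. They are asymptotic, and their logarithmic factors are too large to predict performance on short sequences. For fixed $\rho$, the optimal exponent lies between $(1-\rho)/4$ and $3(1-\rho)/2$. Its exact value remains open.

## References

- Alman, J. and Yu, H. Fundamental limitations on subquadratic alternatives to Transformers. *ICLR*, 2025.
- Amsel, N., Yehudai, G. and Bruna, J. Quality over quantity in attention layers: When adding more heads hurts. *ICLR*, 2025.
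- Andoni, A., Laarhoven, T., Razenshteyn, I. and Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.
- Anil, C., Lucas, J. and Grosse, R. Sorting out Lipschitz function approximation. *ICML*, 2019.
- Arora, S. et al. Zoology: Measuring and improving recall in efficient language models. *ICLR*, 2024.
- Behrmann, J. et al. Invertible residual networks. *ICML*, 2019.
- Castin, V., Ablin, P. and Peyré, G. How smooth is attention? *ICML*, 2024.
- Charikar, M. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- Chen, L., Peng, B. and Wu, H. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- Dasoulas, G., Scaman, K. and Virmaux, A. Lipschitz normalization for self-attention layers with application to graph neural networks. *ICML*, 2021.
- Furuya, T., Murari, D. and Schönlieb, C.-B. Approximation theory for Lipschitz continuous Transformers. arXiv:2602.15503, 2026.
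- Kim, H., Papamakarios, G. and Mnih, A. The Lipschitz constant of self-attention. *ICML*, 2021.
- Liu, J., Yu, H., Sanford, C., Andoni, A. and Hsu, D. Fast attention mechanisms: a tale of parallelism. arXiv:2509.09001, 2025.
- Motwani, R., Naor, A. and Panigrahy, R. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 2007.
- Nelson, E. The free Markoff field. *J. Funct. Anal.*, 1973.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.
- Qi, X. et al. LipsFormer: Introducing Lipschitz continuity to vision Transformers. *ICLR*, 2023.
- Rossman, B. On the constant-depth complexity of $k$-clique. *STOC*, 2008.
- Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.
- Valiant, L. Functionality in neural nets. *COLT*, 1988.

# Appendix

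## A. Two Gaussian Inequalities

The first lemma turns a bound on derivatives into a moment bound on the effect of resampling tokens. Its proof uses the rotation argument of Maurey and Pisier (Pisier, 1986).

Let $X$ have independent standard Gaussian tokens in $\mathbb R^{d+1}$. Let $X^j$ be $X$ with token $j$ replaced by an independent standard Gaussian $\zeta$. For a map $\Phi$ into a finite-dimensional normed space, define

$$\operatorname{Inf}[\Phi](X)=\sum_j\mathbb E_\zeta\|\Phi(X)-\Phi(X^j)\|.$$

**Lemma A.1.** *If $\Phi$ is $C^1$ and $\sum_j\|\partial_j\Phi\|\le S$ everywhere, then $\|\operatorname{Inf}[\Phi]\|_{L^p}\le Cp\sqrt d\,\ell^2S$ for all $p\ge2$.*

*Proof.* Fix $\tau>0$. Put $D_j=\|\Phi(X)-\Phi(X^j)\|$ and $\psi(r)=1\wedge N^{r/\tau-2}$, and define

$$n_\tau(X)=\sum_j\mathbb P_\zeta(D_j>\tau),\qquad\omega(X)=\sum_j\mathbb E_\zeta\psi(D_j).$$

Then $n_{2\tau}\le\omega\le n_\tau+1$. The function $\log\psi$ is $(\ell/\tau)$-Lipschitz. Hence moving token $i$ at unit speed changes $\omega$ at rate at most

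$$g_i(X)=\frac\ell\tau\sum_j\mathbb E_\zeta\Big[\psi(D_j)\big(\|\partial_i\Phi(X)\|+\|(\partial_i\Phi)(X^j)\|\big)\Big].$$

By hypothesis, $\sum_ig_i\le2\ell S\omega/\tau$.

Let $X(\alpha)$ be $X$ with token $i$ replaced by $x_i\cos\alpha+\zeta'\sin\alpha$, for a fresh Gaussian $\zeta'$ and $0\le\alpha\le\pi/2$. The Lipschitz function

$$\alpha\mapsto\omega(X(\alpha))^{p-1}\big(1-\|\Phi(X(\alpha))-\Phi(X)\|/\tau\big)_+$$

starts at $\omega(X)^{p-1}$. It ends at zero if replacing $x_i$ by $\zeta'$ moves $\Phi$ by more than $\tau$. Its derivative is bounded in absolute value by the speed of token $i$ times

$$\big[(p-1)\omega^{p-2}g_i+\omega^{p-1}\|\partial_i\Phi\|/\tau\big](X(\alpha)).$$

For each $\alpha$, the array $X(\alpha)$ and the velocity of token $i$ are independent standard Gaussians. Integrating over $\alpha$, taking expectations and summing over $i$ gives

$$\mathbb E[\omega^{p-1}n_\tau]\le Cp\sqrt d\,\ell\,(S/\tau)\,\mathbb E\,\omega^{p-1}.$$

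Since $\omega\le n_\tau+1$, Hölder's inequality yields

$$\|n_{2\tau}\|_{L^p}\le\|\omega\|_{L^p}\le1+Cp\sqrt d\,\ell S/\tau.\tag{3}$$

For $r_0=Cp\sqrt d\,\ell$ with $C$ large, Gaussian concentration gives

$$\|(|x_j-\zeta|-r_0)_+\|_{L^p}\le1/N.\tag{4}$$

Now split $\operatorname{Inf}[\Phi]=\int_0^\infty n_\tau\,d\tau$ at $Sr_0/N$ and $Sr_0$. The first part is at most $Sr_0$. The second has $L^p$ norm at most $CSr_0\ell$, by (3). The third has $L^p$ norm at most $S$, by (4) and $D_j\le S|x_j-\zeta|$. ∎

Next, let $\xi,\eta$ be standard Gaussian tokens whose addresses are $\rho$-correlated as in Definition 3.1, and whose values are independent of everything else. Let $X$, $I$, $J$ and the pair $(\xi,\eta)$ be independent. Write $\mathbb E_\rho$ for this law, and $\mathbb E_0$ for the law with $\xi,\eta$ independent. We omit the subscript when it makes no difference. Put

$$\theta=\frac{1-\rho}{1+\rho}.$$

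The second lemma is a form of the hypercontractive argument used in lower bounds for hashing (Motwani et al., 2007; Andoni et al., 2017).

**Lemma A.2.** *Let $f_z(X,I,\xi)$ and $g_z(X,J,\eta)$ be nonnegative and measurable, with $z$ in a $\sigma$-finite measure space. Then*

$$\mathbb E_\rho\!\int f_zg_z\,dz\le\Big(\mathbb E_0\!\int f_zg_z\,dz\Big)^\theta\Big(\mathbb E\!\int f_z^2\,dz\cdot\mathbb E\!\int g_z^2\,dz\Big)^{(1-\theta)/2}.$$

*Both functions may also depend on shared independent randomness.*

*Proof.* Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E f(u)g(u')\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for $\rho$-correlated standard Gaussians $u,u'$. Fix $z$, $X$ and the shared randomness. By Jensen's inequality, the same bound holds for functions of $(I,\xi)$ and $(J,\eta)$. Apply $\|f\|_{1+\rho}\le\|f\|_1^\theta\|f\|_2^{1-\theta}$ to both factors. Then apply Hölder's inequality over the variables that were fixed. ∎

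## B. Properties of the Heads

By mollification, we may assume that all the maps $f_k,f_Q,f_K,f_V$ are smooth. This preserves their Lipschitz bounds and the unit-ball constraints, and changes $T$ uniformly by as little as we wish.

Let $B=C\ell$ in Theorem 3.1 and $B=C\beta$ in Theorem 3.2, with $C$ large. Put $\widetilde K=K+1/N$ for an L2 head and $\widetilde K=K$ for a bounded head. Define

$$\widetilde Z_k(Y)=\sum_{l\in V_k}\widetilde K(y_k,y_l),\qquad R_k(Y,Y')=\sum_{l\in V_k}\frac{\widetilde K(y_k,y_l)+\widetilde K(y_k,y_l')}{\widetilde Z_k(Y)}\,(1\wedge|y_l-y_l'|).$$

**Lemma B.1.** *Every head has the following properties.*

1. *$\sigma(A)\le B$, and $A$ is uniformly within $B$ of a linear map.*
2. *$\log\widetilde K$ is $B$-Lipschitz in each argument, $\widetilde K\le e^B$, and $1\le\widetilde Z_k\le2Z_k$.*
3. *$|A_k(Y)-A_k(Y')|\le B|y_k-y_k'|+BR_k(Y,Y')$.*
4. *There are maps $\Psi,\Psi'$ into the unit sphere of a separable Hilbert space, and a $B$-Lipschitz function $g:[-1,1]\to[-B,B]$, such that*
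$$|\log\widetilde K(y,y')-g(\langle\Psi(y),\Psi'(y')\rangle)|\le1.$$

*Proof.* Part 1 follows from Lemma 2.1, with the linear map equal to the identity or to zero.

For $j=1,2$, treating $r\le\sqrt\ell$ and $r>\sqrt\ell$ separately gives

$$r^je^{-r^2}\le\ell^{j/2}(e^{-r^2}+1/N).\tag{5}$$

Thus $\log\widetilde K$ is $2\sqrt\ell$-Lipschitz in each argument for an L2 head. It is $\beta$-Lipschitz for a bounded head. The rest of part 2 follows from the definitions and $Z_k\ge1$.

For part 3, let $Y''$ be $Y'$ with token $k$ reset to $y_k$. By part 1, this changes $A_k$ by at most $B|y_k-y_k'|$. Put $h(z)=K(y_k,z)(f_V(z)-A_k(Y''))$. Since $\sum_{l\in V_k}h(y_l'')=0$,

$$A_k(Y)-A_k(Y'')=\frac1{Z_k(Y)}\sum_{l\in V_k\setminus\{k\}}\big(h(y_l)-h(y_l')\big).$$

For an L2 head, Lemma 2.1 and (5) give $|h|\le2\sqrt\ell\,\widetilde K$ and $\|\nabla h\|\le5\ell\widetilde K$. If $|y_l-y_l'|\le1/\sqrt\ell$, integrate the gradient bound along the segment, on which $\widetilde K$ varies by a factor of at most $e^2$. Otherwise use the bound on $|h|$. For a bounded head, argue in the same way with $|h|\le2\widetilde K$, $\|\nabla h\|\le(1+2\beta)\widetilde K$ and threshold $1/\beta$.

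For part 4 and an L2 head, let $\Psi=\Psi'$ be a feature map of the Gaussian kernel $e^{-|y-y'|^2/\ell}$. Take $g(s)=\ell\log\max(s,1/e)$. Then $e^g=\max(K,1/N)$, which is within a factor $2$ of $\widetilde K$. For a bounded head, pad $f_Q$ and $f_K$ to unit vectors using two separate extra coordinates, and let $g$ be the affine function that defines the logits. ∎

## C. Proof of Theorems 3.1 and 3.2

We show that no hidden state becomes jointly sensitive to the two planted tokens. This strategy is in the spirit of Rossman's (2008) lower bound for planted cliques. We may assume $\gamma>0$, since otherwise the theorems are trivial. We allow $I$ to be uniform on any fixed set of at least $N/4$ queries.

Use the variables of Appendix A to form four inputs:

- $X^{00}=X$;
- $X^{10}$, in which token $I$ is replaced by $\xi$;
- $X^{01}$, in which token $J$ is replaced by $\eta$;
- $X^{11}$, in which both are replaced.

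Under $\mathbb E_\rho$, the input $X^{11}$ is an instance of noisy recall. We view the four inputs as the corners of a square. Its *$I$-edges* are $(00,10)$ and $(01,11)$, and its *$J$-edges* are $(00,01)$ and $(10,11)$.

### C.1 One layer creates little interaction

**Proposition C.1.** *Let $G$ be $C^1$ with $\sigma(G)\le S$. Put $Y^{ij}=G(X^{ij})$ and $\widetilde Y=Y^{10}+Y^{01}-Y^{00}$. Let $F$ be a head or a 1-Lipschitz token-wise map, and put*

$$\Delta=F(\widetilde Y)-F(Y^{10})-F(Y^{01})+F(Y^{00}).$$

*Then $\mathbb E_\rho\|\Delta\|\le\epsilon_NS$, where $\epsilon_N=C\sqrt d\,B^7N^{-\gamma}$.*

*Proof.* Write $a=Y^{10}-Y^{00}$ and $b=Y^{01}-Y^{00}$.

**Step 1: each insertion disturbs few tokens.** If $F$ is token-wise, let $\delta_k(Y,Y')=\|y_k-y_k'\|$. If $F$ is a head, put $p_{kl}=\widetilde K(y_k,y_l)/\widetilde Z_k$ and let

$$\delta_k(Y,Y')=|y_k-y_k'|+\Big|\log\frac{\widetilde Z_k(Y)}{\widetilde Z_k(Y')}\Big|+\sum_{l\in V_k}\big(p_{kl}(Y)+p_{kl}(Y')\big)(1\wedge|y_l-y_l'|).$$

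This is symmetric in $Y$ and $Y'$. We write $\delta_k(e)$ for its value on an edge $e$ of the square. With $\bar S=C\sqrt d\,\ell^2BS$, we claim that every $I$-edge $e$ and every $J$-edge $e'$ satisfy

$$\mathbb E_0\delta_k(e),\ \mathbb E_0\delta_k(e')\le\bar S/N,\qquad\mathbb E_0[\delta_k(e)\delta_k(e')]\le(\bar S/N)^2.\tag{6}$$

For a head, let $H_k(X)$ be the vector $(\log\widetilde Z_k,(p_{kl})_l)$ evaluated at $G(X)$, with the 1-norm. Differentiating gives

$$\|dH_k\|_1\le3\sum_lp_{kl}\,|d\log\widetilde K(y_k,y_l)|.$$

Hence $\sum_j\|\partial_jH_k\|\le6BS$, by Lemma B.1(2). For a token-wise map, put $H_k=0$.

The edges $e$ and $e'$ share a corner. Under $\mathbb E_0$, this corner is a standard Gaussian array, and conditionally on it the two edges are independent resamplings. Using $p+p'\le2p+|p-p'|$, the conditional mean of $\delta_k$ on either edge is at most

$$\frac4N\Big(\operatorname{Inf}[G_k]+\operatorname{Inf}[H_k]+2\max_l\operatorname{Inf}[G_l]\Big),$$

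evaluated at that corner. Apply Lemma A.1 with $p=2$ to the first two terms. For the maximum use $p=\ell$, which costs a factor $N^{1/\ell}=e$. The displayed quantity then has $L^2$ norm at most $\bar S/N$, which proves (6).

**Step 2: few tokens are disturbed by both insertions.** Fix $0<t\le\bar S$ and put $q=\bar S/(tN)\ge1/N$. Define

$$\mathcal A=\{k:\delta_k(00,10)>t\},\qquad\mathcal B=\{k:\delta_k(00,01)>t\}.$$

These sets are determined by $(X,I,\xi)$ and $(X,J,\eta)$ respectively. By (6), each has expected size at most $Nq$, and $\mathbb E_0|\mathcal A\cap\mathcal B|\le Nq^2$. Applying Lemma A.2 to their indicators gives $\mathbb E_\rho|\mathcal A\cap\mathcal B|\le Nq^{2/(1+\rho)}$. A probability does not decrease when raised to the power $(1+\rho)/2$, so

$$\mathbb P_\rho(\mathcal A\cap\mathcal B\ne\emptyset)\le N^{(1+\rho)/2}q\le N^{1-\gamma}q.\tag{7}$$

If $F$ is token-wise, then $\|\Delta_k\|\le2(\|a_k\|\wedge\|b_k\|)$. In that case $\|\Delta\|\le2t$ outside the event in (7), and we may go directly to Step 7. In Steps 3–6, $F=A$ is a head and $t\le1/B$.

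**Step 3: interaction in a head requires a meeting.** By Lemma B.1(2), moving an argument of $\widetilde K$ by at most $4t$ changes its value by a bounded factor. In particular,

$$\delta_k(Y,Y')\le t\quad\Longrightarrow\quad R_k(Y,Y')\le C\delta_k(Y,Y').\tag{8}$$

Define

$$\mu_l=\mathbf 1\{|b_l|>4t\}\frac{1\wedge|b_l|}t,\qquad w_{k,(l,\iota)}=\mathbf 1\{l\in V_k\}\,\mu_l\,\frac{\widetilde K(y_k^{10},y_l^{0\iota})}{\widetilde Z_k(Y^{10})},\quad\iota\in\{0,1\}.$$

By (6), $\mathbb E\sum_l\mu_l\le Nq$. Let $r_k$ be the $k$th row sum of $w$, and let $\mathcal M$ be the event that $r_k>1$ for some $k\in\mathcal A$. Informally, a token disturbed by the query meets tokens moved by the key. Define $\mathcal M'$ by exchanging the roles of the two insertions.

We claim that

$$\|\Delta\|\le CBt\quad\text{if }\mathcal A\cap\mathcal B=\emptyset\text{ and neither }\mathcal M\text{ nor }\mathcal M'\text{ occurs}.\tag{9}$$

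Fix $k$. By symmetry we may assume $k\notin\mathcal B$. Then $|b_k|\le t$, and (8) gives $R_k(Y^{00},Y^{01})\le Ct$. If $k\in\mathcal A$, then $r_k\le1$. Otherwise the first insertion moves $y_k$ and $\log\widetilde Z_k$ by at most $t$, so $tr_k\le CR_k(Y^{00},Y^{01})$. In both cases $r_k\le C$.

Now consider $R_k(Y^{10},\widetilde Y)$, noting that $\widetilde Y-Y^{10}=b$. The terms with $|b_l|\le4t$ contribute at most $Ct$. Every other $l$ lies in $\mathcal B$, hence outside $\mathcal A$, so $|a_l|\le t$. These terms therefore contribute at most $Ctr_k$. Applying Lemma B.1(3) to the pairs $(Y^{00},Y^{01})$ and $(Y^{10},\widetilde Y)$ proves (9).

Steps 4–6 bound $\mathbb P_\rho(\mathcal M)$. They apply unchanged to $\mathcal M'$.

**Step 4: meetings are rare for independent insertions.** From now on, keep only the rows of $w$ indexed by $\mathcal A$. One meeting can involve many rows or many columns, so we count meetings by a fractional matching. Let $\nu$ be the largest total sum of a nonnegative matrix that is entrywise at most $w$ and whose row and column sums are at most $1$. We claim that

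$$\mathbb E_0\nu\le CNq^2.\tag{10}$$

Take such a matrix. Call $l$ *exceptional* if $\mu_l>0$ and $\delta_l>t$ on at least one $I$-edge. The columns with exceptional $l$ contribute at most

$$2t^{-2}\sum_l\delta_l(00,01)\big(\delta_l(00,10)+\delta_l(01,11)\big).$$

For any other $l$ with $\mu_l>0$, we have $|y_l^{1\iota}-y_l^{0\iota}|\le t$ for both $\iota$. Hence $|y_l^{11}-y_l^{10}|\ge|b_l|/2$. In row $k$, these columns therefore contribute at most $1\wedge(CR_k(Y^{10},Y^{11})/t)$. This is at most $C\delta_k(10,11)/t$, by (8) if $\delta_k(10,11)\le t$ and trivially otherwise. Summing over $k\in\mathcal A$ gives at most

$$Ct^{-2}\sum_k\delta_k(00,10)\,\delta_k(10,11).$$

Now (10) follows from (6).

**Step 5: correlated insertions, for L2 heads and every $\rho$.** We show that

$$\mathbb P_\rho(\mathcal M)\le C\ell x,\qquad\text{where }M=N^{(1-\rho)/4}\text{ and }x=Nq/M.\tag{11}$$

We may assume $x\le1$. Let

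$$Q=\mathbf 1\{|\mathcal A|\le M\}\,\mathbf 1\Big\{\sum_l\mu_l\le M\Big\}\sum_{k\in\mathcal A}r_k.$$

By Markov's inequality, $\mathbb P_\rho(\mathcal M)\le2x+\mathbb E_\rho Q$. Since $\widetilde K\le2$ and $\widetilde Z_k\ge1$, we have $Q\le4M^2$. Rescaling $w$ shows that $\nu\ge1\wedge\sum_{k\in\mathcal A}r_k$. Hence $Q\le4M^2\nu$, and (10) gives $\mathbb E_0Q\le CM^4x^2/N$.

We next factorise $Q$. For a suitable normalising constant $c$,

$$e^{-|y-y'|^2}=\int ce^{-2|y-z|^2}\cdot ce^{-2|y'-z|^2}\,dz.$$

Adding one atom for the term $1/N$, we obtain $\widetilde K(y,y')=\int\varphi_y\varphi_{y'}$ with $\varphi_y\ge0$ and $\int\varphi_y^2\le2$.

To handle the mask, partition each $V_k$ into a family $\mathcal D_k$ of at most $2\ell$ dyadic intervals. Each index belongs to at most $2\ell$ dyadic subintervals $D$ of $\{1,\dots,N\}$. Then $Q=\sum_D\int f_{D,z}g_{D,z}\,dz$, where

$$f_{D,z}=\mathbf 1\{|\mathcal A|\le M\}\sum_{k\in\mathcal A:\,D\in\mathcal D_k}\frac{\varphi_{y_k^{10}}(z)}{\widetilde Z_k(Y^{10})},\qquad g_{D,z}=\mathbf 1\Big\{\sum_l\mu_l\le M\Big\}\sum_{l\in D,\,\iota}\mu_l\,\varphi_{y_l^{0\iota}}(z).$$

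By the triangle inequality, their $L^2$ norms in $(D,z)$ are at most $C\sqrt\ell\,|\mathcal A|$ and $C\sqrt\ell\sum_l\mu_l$. Because of the cut-offs, each expected squared norm is at most $C\ell MNq=C\ell M^2x$. Lemma A.2 gives

$$\mathbb E_\rho Q\le C\ell\,(M^4x^2/N)^\theta(M^2x)^{1-\theta}=C\ell x^{1+\theta},$$

since $M^{2+2\theta}=N^\theta$. This proves (11).

**Step 6: correlated insertions, for all heads and small $\rho$.** Put $\rho'=\rho B^2/\ell^2$. We show that

$$\mathbb P_\rho(\mathcal M)\le CN^{1/2+C(\rho')^{1/3}}q.\tag{12}$$

We may assume $\rho'\le1$, since $q\ge1/N$. Let $\varepsilon=(\rho\ell/B)^{1/3}$ and $m=\lceil4\ell/\varepsilon^2\rceil$.

We use the random hyperplane sketch (Charikar, 2002). Draw $m$ independent isonormal Gaussian processes on the Hilbert space of Lemma B.1(4). The *sketch* of a unit vector is the list of the signs of its $m$ values. Two unit vectors with inner product $c$ disagree in each bit with probability $\arccos(c)/\pi$.

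Give each row $k\in\mathcal A$ the label

$$\big(k,\ \text{sketch of }\Psi(y_k^{10}),\ \lfloor\log\widetilde Z_k(Y^{10})\rfloor\big).$$

Each $\mu_l$ is zero or at least $1$. Give each column $(l,\iota)$ with $1\le\mu_l\le N$ the label

$$\big(l,\ \iota,\ \text{sketch of }\Psi'(y_l^{0\iota}),\ \lfloor\log\mu_l\rfloor\big).$$

Call the resulting sets of labels $\mathfrak a$ and $\mathfrak b$. Given $X$ and the Gaussian processes, $\mathfrak a$ depends only on $(I,\xi)$, and $\mathfrak b$ only on $(J,\eta)$. There are at most $e^{C(m+B)}$ possible labels. For possible labels $\alpha=(k,s,i)$ and $\alpha'=(l,\iota,s',j)$, define

$$\widehat w(\alpha,\alpha')=\mathbf 1\{l\in V_k\}\exp\big(j-i+g(\cos(\pi h(s,s')))\big)\le Ne^B,$$

where $h(s,s')$ is the fraction of bits on which $s$ and $s'$ differ.

Call the sketches *accurate* if all of the at most $2N^2$ relevant fractions are within $\varepsilon$ of their means. By Hoeffding's inequality, this fails with probability at most $4N^{-6}$ for any fixed inputs. When the sketches are accurate, $\widehat w$ and $w$ agree on $\mathfrak a\times\mathfrak b$ within a factor $\Gamma=e^{\pi B\varepsilon+3}$.

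Put $r(\alpha)=\sum_{\alpha'\in\mathfrak b}\widehat w(\alpha,\alpha')$ and $c(\alpha')=\sum_{\alpha\in\mathfrak a}\widehat w(\alpha,\alpha')$, and define

$$\Omega=\sum_{\alpha\in\mathfrak a,\ \alpha'\in\mathfrak b}\frac{\widehat w(\alpha,\alpha')}{\max\{1,r(\alpha),c(\alpha')\}}.$$

We need three facts about $\Omega$.

First, its summands have row and column sums at most $1$. Hence $\Omega\le N$ always, and $\Omega\le\Gamma\nu$ when the sketches are accurate. By (10) and $q\ge1/N$, we get $\mathbb E_0\Omega\le C\Gamma Nq^2$.

Second, suppose that $\mathcal M$ occurs, the sketches are accurate and all $\mu_l\le N$. Take the row or column of $\widehat w$ on $\mathfrak a\times\mathfrak b$ with the largest sum $\Sigma$. Then $\Sigma\ge1/\Gamma$, and every denominator along that line equals $\max(1,\Sigma)$. Thus $\Omega\ge1/\Gamma$. Since $\mathbb P(\max_l\mu_l>N)\le q$,

$$\mathbb P_\rho(\mathcal M)\le q+4N^{-6}+\Gamma\,\mathbb E_\rho\Omega.$$

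Third, $\Omega$ factorises:

$$\Omega=\sum_{\alpha,\alpha'}\widehat w(\alpha,\alpha')\int_1^\infty\mathbf 1\{\alpha\in\mathfrak a,\ c(\alpha')\le z\}\;\mathbf 1\{\alpha'\in\mathfrak b,\ r(\alpha)\le z\}\,\frac{dz}{z^2}.$$

The sum here is over all possible labels. The first indicator depends only on $\mathfrak a$, and the second only on $\mathfrak b$. They are integrated against a fixed measure of total mass at most $e^{C(m+B)}$. Using Lemma A.2 together with $1-\theta\le2\rho$ and $Nq^2\ge1/N$, we obtain

$$\mathbb E_\rho\Omega\le C\Gamma e^{C\rho(m+B)}Nq^2.$$

Each of $B\varepsilon$, $\rho m$ and $\rho B$ is at most $C\ell(\rho')^{1/3}$. Therefore

$$\mathbb P_\rho(\mathcal M)\le CN^{1+C(\rho')^{1/3}}q^2,$$

where the terms $q$ and $4N^{-6}$ have been absorbed using $Nq\ge1$. A probability is at most its square root, so (12) follows.

**Step 7: integration.** Equations (7), (9), (11) and (12) give

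$$\mathbb P_\rho(\|\Delta\|>CB^2t)\le C\ell N^{-\gamma}\bar S/t\qquad(0<t\le\bar S).$$

For a head and $t>1/B$, this holds trivially, because Lemma B.1(1) gives $\|\Delta\|\le4B$. Integrate this bound over $\bar S/N\le t\le\bar S$, and bound the probability by $1$ for smaller $t$. We obtain

$$\mathbb E_\rho\big[\|\Delta\|\wedge CB^2\bar S\big]\le CB^2\ell^2\bar SN^{-\gamma}.$$

Finally, $\|\Delta\|\le2B\|b\|\le2BS|x_J-\eta|$. By (4), the excess of $\|\Delta\|$ over $CB^2\bar S$ has mean at most $2BS/N$. Substituting the value of $\bar S$ completes the proof. ∎

### C.2 Summing over the layers

Let $G_i$ map the input to the hidden states after $i$ blocks, for $0\le i\le L$. Let $\lambda_i$ be the gain of block $i$. Then

$$\sigma(G_i)\le S_i:=\|W_{\rm in}\|\prod_{j\le i}(1+\lambda_j).$$

We may assume $W_{\rm in}\ne0$. For any map $G$, write

$$\square G=G(X^{11})-G(X^{10})-G(X^{01})+G(X^{00}),$$

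and put $E_i=\mathbb E_\rho\|\square G_i\|$. Since $G_0$ is affine, $E_0=0$.

In the notation of Proposition C.1,

$$\square(F\circ G)=\big[F(Y^{11})-F(\widetilde Y)\big]+\Delta,\qquad Y^{11}-\widetilde Y=\square G.$$

For an attention block, apply this to each head with $G=W_hG_{i-1}$, multiply by $U_h$ and sum over $h$. For a token-wise block with $\lambda_i>0$, apply it to the branch divided by $\lambda_i$. A branch with $\lambda_i=0$ is constant and contributes nothing. In all cases

$$E_i\le(1+\lambda_i)E_{i-1}+\epsilon_N\lambda_iS_{i-1}.$$

Dividing by $S_i$ and summing gives

$$\frac{E_L}{S_L}\le\epsilon_N\sum_i\frac{\lambda_i}{1+\lambda_i}\le\epsilon_N\sum_i\log(1+\lambda_i)\le\epsilon_N\log\Lambda.$$

Hence $\mathbb E_\rho\|\square T\|\le\epsilon_N\Lambda\log\Lambda$, whatever the depth.

The index $I$ is independent of $(X,J,\eta)$, so Lemma A.1 gives

$$\mathbb E|T_I(X^{01})-T_I(X^{00})|\le C\sqrt d\,\ell^2\Lambda/N.$$

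Together, these two bounds yield

$$\mathbb E_\rho|T_I(X^{11})-T_I(X^{10})|\le C\epsilon_N\Lambda\log(e\Lambda).$$

The target $v$ is the value coordinate of $\eta$. It is a standard Gaussian independent of $(I,X^{10})$, so $\mathbb E_\rho|T_I(X^{10})-v|\ge\sqrt{2/\pi}$. The triangle inequality now proves both theorems. ∎

### C.3 The case with many matched queries

Suppose that a uniformly random set of $s$ queries is matched, where $1\le s\le n/2$. Each matched query $i$ chooses an independent uniform key $j(i)$, and the risk is averaged over the matched queries.

Let $I$ be a uniformly chosen matched query. Condition on the positions of the other matched queries and of their keys. Then $I$ is uniform on at least $N/4$ positions, and $J=j(I)$ is an independent uniform key. The input is the image of $X^{11}$ under the fixed linear map that replaces $u_i$ by $\rho u_{j(i)}+\sqrt{1-\rho^2}\,u_i$ at the other matched queries.

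This map has $\sigma\le2$. After absorbing it into $G_0$, which remains affine, the argument of Section C.2 applies with every $S_i$ doubled. Both theorems therefore hold in this setting too.

## D. Proof of Theorem 5.1

The hidden states are Euclidean, and each block writes to fresh coordinates. Both constructions end by clipping the answer to $[-\ell,\ell]$, which has gain $1$. It therefore suffices to analyse the event $\mathcal G$ of (1).

### D.1 Certificate of order $\sqrt N$

Let $n=m^2$, and arrange the queries and the keys in two $m\times m$ grids. The query at $(r,c)$ will compare query row $r$ with key column $c$. Comparing vectors in groups is also the starting point of G. Valiant's (2015) algorithm.

**Block 1.** Project each address onto the ball of radius $2\sqrt d$, and clip each value to $[-\ell,\ell]$. Write the result to one of $2m$ slots: slot $c$ for the query at $(r,c)$, and slot $m+r$ for the key at $(r,c)$. The gain is at most $1$.

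**Block 2.** Use two heads, each associated with a partition of the tokens into groups. The first head reads the first $m$ slots. Its groups are the query rows, together with one group containing all keys. The second head reads the last $m$ slots. Its $c$th group consists of column $c$ of both grids.

Each head also reads a positional coordinate equal to $\varepsilon^{-2}$ times the group number, and multiplies everything it reads by $\varepsilon$. As $\varepsilon\to0$, its attention weights converge, uniformly over inputs, to the uniform distribution on each group.

Multiply the slot outputs of the two heads by $m/\varepsilon$ and $2m/\varepsilon$ respectively. The gain is $3m\kappa$ for every $\varepsilon$. In the limit, the query at $(r,c)$ holds every query of row $r$ and every key of column $c$. The remaining blocks are Lipschitz and do not depend on $\varepsilon$. We may thus analyse the limit and then fix a sufficiently small $\varepsilon$.

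**Block 3.** Call the content of query $k$ *clean* if it obeys the clipping bounds and its $m^2$ query–key inner products are at most $\rho d/3$, except possibly one that is at least $2\rho d/3$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Map a clean content to $(e_i,v_j)$ if it has an exceptional query–key pair $(i,j)$, and to $(e_k,0)$ if it has none.

Two clean contents that differ in the presence or identity of this pair are at distance at least $\rho\sqrt d/12\ge\ell^2/12$. Their images are at distance at most $3\ell$. Among contents with the same pair, the map is a coordinate projection plus a constant. It is therefore 1-Lipschitz on clean contents, and Kirszbraun's theorem extends it to a 1-Lipschitz map on all contents. Each key $k$ simply writes $(e_k,0)$.

On $\mathcal G$, every content is clean. The query $k^*$ in the row of $I$ and the column of $J$ writes $(e_I,v_J)$. Every other token $k$ writes $(e_k,0)$. We have $k^*\ne I$ with probability $1-1/m$, and the case $k^*=I$ adds only $o(1)$ to the risk.

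**Block 4.** One head reads the pair just written, scaling its first part by $\ell$ and its second by $\ell^{-2}$. Token $I$ has kernel value $1$ with itself, $1-o(1)$ with $k^*$, and at most $e^{-2\ell^2}$ with every other token. Multiplying the last output coordinate by $2\ell^2$ gives $(1+o(1))v_J$. The gain is $2\kappa\ell^3$.

The certificate is at most $C(m\kappa)(\kappa\ell^3)\le C\ell^5\sqrt N$.

### D.2 Certificate of order $N^{1-\rho}$

A token-wise block writes $\bar v_k$, equal to the clipped value at keys and to zero at queries. One head then reads $(\sqrt{\ell/(2d)}\,u_k,\ \bar v_k/\ell^2)$.

On $\mathcal G$, token $I$ has kernel value $(1+o(1))N^{\rho-1}$ with $J$, and $(1+o(1))/N$ with every $l\notin\{I,J\}$. Hence $Z_I=(1+o(1))(2+N^{\rho-1})$. Multiply the last output coordinate by $\ell^2N^{1-\rho}(2+N^{\rho-1})$. The result is

$$(1+o(1))v_J+\sum_{l\notin\{I,J\}}c_l\bar v_l,\qquad0\le c_l\le2N^{-\rho}.$$

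Condition on $I$, $J$, the addresses and the absolute values $|v_l|$. This determines $\mathcal G$ and the coefficients $c_l$, while the signs of the values remain independent and uniform. The sum thus has mean zero and variance at most $4\ell^2N^{1-2\rho}$, which is $o(1)$ for $\rho\ge2/3$. The certificate is at most $C\ell^3N^{1-\rho}$. ∎
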